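# A SHORT PROOF OF GLOBAL EXACT PENALIZATION FOR A LINEAR BILEVEL PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract** A linear bilevel problem with no first level constraints other than $x\ge 0$ is considered, together with its KKT formulation $(P)$ and the problem $P(M)$ that penalizes the duality gap of the second level. Campêlo and Scheimberg proved, with no boundedness assumption, that these problems are all infeasible, all unbounded, or have corresponding nonempty global solution sets for every large $M$. A short proof of this theorem is given, using only linear programming duality and the existence of optimal vertices. One finite family of linear programs provides both a global solution and an exact penalty parameter. Linear first level constraints on $x$ may be added. If they also involve $y$, exactness is obtained provided that $(P)$ is feasible and some $P(M_0)$ is bounded.

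**Keywords:** Bilevel linear programming, exact penalty methods, linear programming duality.

## 1. INTRODUCTION

This note deals with the problem

$$
\text{(LBP)}\qquad
\begin{array}{ll}
\max_{x,y} & c_1^Tx+c_2^Ty\\
\text{s.t.} & x\ge 0,\quad y\in\arg\max\{b^Ty' : A_1x+A_2y'\le a,\ y'\ge 0\},
\end{array}
$$

where $x\in\mathbb R^{n_1}$, $y\in\mathbb R^{n_2}$, $a\in\mathbb R^m$, and the remaining data are real and of matching dimensions.

A classical approach to (LBP) is to subtract $M$ times the duality gap of the second level from the objective, see [1, 11]. The early exactness results for this penalty need additional hypotheses, such as compactness. Campêlo and Scheimberg [5, theorems 5 and 6] removed these hypotheses and showed that the penalized problem also detects infeasibility and unboundedness. Their proof treats the three cases separately. It uses two constructions with simplex bases and reduced costs, an analysis of recession directions, and the vertex theorem of bilinear programming.

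The shortest alternative known to us goes through an error bound of Hoffman type [6]: the distance from a feasible $y$ to the second level solution set is at most a constant times the optimality gap, uniformly in $x$. This bound underlies the partial calmness theorem of Ye and Zhu [12]. A corrected proof, which dualizes the distance problem and maximizes over the vertices of that dual, is given in [8, theorem 4.1 and remark 4.3]. To reach the theorem of [5] in this way, one must also prove that a finite optimal value is attained. This is done by splitting the feasible set into finitely many polyhedra, see [2] and [10, section 3.1].

Our purpose is to show that the splitting alone is enough. We keep only those vertices of the second level dual that are optimal for some $x$, and attach a linear program to each of them. Unless (LBP) is infeasible or unbounded, the best of their solutions solves (LBP), and the largest of their multipliers is a penalty threshold. No error bound, recession direction, simplex basis or bilinear theory is needed. The error bound does give more in other respects, such as nonlinear Lipschitz objectives in the first level, but the theorem of [5] does not require this.

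Both ingredients are known. Enumerating the dual vertices or bases of the second level is a standard device, see e.g. [4, 11]. That a Lagrange multiplier gives a penalty threshold is classical for convex and linear programs [3, 7]. What we contribute is the proof obtained by combining them, which we have not seen elsewhere.

Subsection 2.1 fixes the notation and selects the dual vertices. Subsection 2.2 proves the theorem. Subsection 2.3 recovers the extensions to first level constraints that are stated in [5].

## 2. THEORETICAL RESULTS

### 2.1 AUXILIARY PROBLEMS

We use two textbook facts [9, chapters 7 and 8], and no other outside result.

**(D)** A feasible linear program is bounded if and only if its dual is feasible. In that case both have solutions, and their optimal values are equal.

**(V)** A polyhedron $X$ contained in the nonnegative orthant has a finite vertex set $X_v$. A feasible and bounded linear program over $X$ has a solution in $X_v$.

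Following [5], write $z=(x,y,w)$, $s=(0,v,u)$, $c=(c_1,c_2,0)$ and $A=[A_1\ A_2\ I_m]$, and let

$$
Z=\{z\ge 0: Az=a\},\qquad S=\{s=(0,v,u)\ge 0: A_2^Tu-v=b\}.
$$

The KKT formulation and its penalized version, for $M\ge0$, are

$$
\begin{array}{ll}
(P) & \max\{c^Tz : (z,s)\in Z\times S,\ s^Tz=0\},\\[2pt]
P(M) & \max\{c^Tz-Ms^Tz : (z,s)\in Z\times S\}.
\end{array}
$$

For fixed $x$, the dual of the second level problem minimizes $u^T(a-A_1x)$ over $S$. Substituting $w=a-A_1x-A_2y$ and $v=A_2^Tu-b$ gives

$$
0\le s^Tz=u^T(a-A_1x)-b^Ty\qquad \forall (z,s)\in Z\times S. \tag{1}
$$

Thus $s^Tz$ is the duality gap of the second level. We identify $(x,y)$ with $z$. By (1) and (D), a point $z$ is feasible to (LBP) exactly when $(z,s)$ is feasible to $(P)$ for some $s$.

The proof rests on the finite set

$$
T=\{t\in S_v : t^Tz=0 \text{ for some } z\in Z\}.
$$

**Proposition 1** *For every $(z,s)\in Z\times S$ there is $t\in T$ with $t^Tz\le s^Tz$.*

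**Proof:** Let $z=(x,y,w)$. The second level problem at $x$ has the feasible point $y$, and its dual has the feasible point $s$. By (D) and (V), it has a solution $\hat y$, and its dual has a solution $t\in S_v$ with the same value. Let $\hat z=(x,\hat y,\hat w)\in Z$, where $\hat w$ is the slack. Then (1) gives $t^T\hat z=0$, so $t\in T$. Since the dual objective is no larger at $t$ than at $s$, (1) also gives $t^Tz\le s^Tz$. ■

### 2.2 GLOBAL EQUIVALENCE

The next inequality yields feasibility, existence of solutions and exactness together.

**Proposition 2** *Suppose that $Z\times S\neq\emptyset$ and that $(P)$ is not unbounded. Then there are a point $(z^\star,s^\star)\in Z_v\times S_v$ feasible to $(P)$ and a number $M^\star\ge 0$ such that*

$$
c^Tz\le c^Tz^\star+M^\star s^Tz\qquad\forall (z,s)\in Z\times S. \tag{2}
$$

**Proof:** By proposition 1, $T\ne\emptyset$. For $t\in T$, consider the linear program

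$$
(L_t)\qquad \max\{c^Tz : Az=a,\ t^Tz\le 0,\ z\ge 0\}.
$$

Its feasible set is the face $\{z\in Z:t^Tz=0\}$ of $Z$, which is nonempty by the definition of $T$. It is a bounded program, because $(z,t)$ is feasible to $(P)$ for every $z$ in this face. By (V), it has a solution $z_t\in Z_v$. By (D), there are $\pi_t\in\mathbb R^m$ and $M_t\ge 0$ with $c\le A^T\pi_t+M_t\,t$ and $a^T\pi_t=c^Tz_t$. Multiplying the inequality by $z\in Z$, we get

$$
c^Tz\le c^Tz_t+M_t\,t^Tz\qquad\forall z\in Z. \tag{3}
$$

Let $(z^\star,s^\star)$ be a pair $(z_t,t)$ with the largest value $c^Tz_t$, and let $M^\star=\max_{t\in T}M_t$. Given $(z,s)\in Z\times S$, apply (3) with the vertex $t$ of proposition 1. Since $0\le t^Tz\le s^Tz$, we obtain (2). ■

We can now prove theorem 5 of [5]. Case (3) below also contains proposition 2 of that paper.

**Theorem 3** *One and only one of the following cases occurs:*

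*(1) $(P)$ and every $P(M)$, $M\ge 0$, are infeasible;*

*(2) $(P)$ and every $P(M)$, $M\ge 0$, are unbounded;*

*(3) there is $M^\star\ge 0$ such that, whenever $M>M^\star$, the global solution sets of $(P)$ and $P(M)$ are equal and nonempty.*

*In case (3), $M^\star$ can be chosen so that a single point of $Z_v\times S_v$ solves $(P)$ and every $P(M)$ with $M\ge M^\star$, with the same optimal value.*

**Proof:** The cases clearly exclude each other. If $Z\times S=\emptyset$, we are in case (1). A feasible point of $(P)$ is feasible to $P(M)$ with the same objective value, so if $(P)$ is unbounded we are in case (2). Otherwise proposition 2 applies, and it gives

$$
c^Tz-Ms^Tz\le c^Tz^\star-(M-M^\star)\,s^Tz\qquad\forall (z,s)\in Z\times S.
$$

For $M\ge M^\star$ the right side is at most $c^Tz^\star$. This value is attained at $(z^\star,s^\star)$, which therefore solves both $P(M)$ and $(P)$. For $M>M^\star$, the left side equals $c^Tz^\star$ if and only if $s^Tz=0$ and $c^Tz=c^Tz^\star$, that is, if and only if $(z,s)$ solves $(P)$. ■

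Theorem 6 of [5] is the corresponding statement for the bilevel problem.

**Theorem 4** *In cases (1) and (2), (LBP) is infeasible and unbounded, respectively. In case (3), (LBP) has a global solution, and a point $z$ is such a solution if and only if there is $s$ for which $(z,s)$ globally solves $P(M)$ for every $M>M^\star$.*

**Proof:** By subsection 2.1, the feasible set of (LBP) is the projection of that of $(P)$ onto the variable $z$. The two problems have the same objective $c^Tz$. So the claims follow from theorem 3. ■

**Remark:** If $P(M_0)$ has a solution for some $M_0\ge0$, cases (1) and (2) are ruled out. Inequality (2) survives any increase of $M^\star$, so we may then require $M^\star\ge M_0$, as is done in [5].

### 2.3 FIRST LEVEL CONSTRAINTS

Let us add constraints $D_1x+D_2y\le d$ to the first level. This replaces $Z$ by

$$
\tilde Z=\{z\in Z: D_1x+D_2y\le d\}
$$

in both auxiliary problems, which we then call $(\tilde P)$ and $\tilde P(M)$. We define $T$ and $(L_t)$ with $\tilde Z$ in place of $Z$. With slack variables, $\tilde Z$ has the same form as $Z$, so (3) is derived as before.

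If $D_2=0$, the point $\hat z$ in the proof of proposition 1 lies in $\tilde Z$, because it has the same $x$ as $z$. Hence all the preceding results hold with the same proofs.

If $D_2\ne0$, proposition 1 may fail, and so may theorem 3, as noted in [5]. The part of the theorem that is asserted there for this situation takes one more step.

**Proposition 5** *Let $D_1$, $D_2$ and $d$ be arbitrary. Suppose that $(\tilde P)$ is feasible and that $\tilde P(M_0)$ has a finite optimal value $W$ for some $M_0\ge 0$. Then the conclusion of proposition 2 holds with $\tilde Z$ in place of $Z$. Consequently, all the assertions of theorems 3 and 4 about case (3) hold for the constrained problems.*

**Proof:** By (V), for every $(z,s)\in\tilde Z\times S$ there is $t\in S_v$ with $0\le t^Tz\le s^Tz$. Applied to a feasible point of $(\tilde P)$, this shows that $T\neq\emptyset$. Since $(\tilde P)$ is bounded above by $W$, the programs $(L_t)$, $t\in T$, give $(z^\star,s^\star)$ and $M_t$ as in proposition 2. They satisfy $c^Tz^\star\le W$ and

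$$
c^Tz\le c^Tz^\star+M_t\,t^Tz\qquad\forall z\in\tilde Z. \tag{4}
$$

For $t\in S_v\setminus T$, the minimum $\delta_t$ of $t^Tz$ over $\tilde Z$ is attained by (V), so it is positive. As $c^Tz\le W+M_0\,t^Tz$ on $\tilde Z$, inequality (4) holds for this $t$ with $M_t=M_0+(W-c^Tz^\star)/\delta_t$.

Take $M^\star=\max_{t\in S_v}M_t$. Then (4) and the first sentence of the proof give (2) on $\tilde Z\times S$. The proofs of theorems 3 and 4 now apply unchanged. ■
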